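\documentclass[final,authoryear,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\dA}{\mathbb{A}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\begin{frontmatter}

\title{Nonparametric asymmetry tests for the equilibria of cell lineages:\\ a staircase of optimal variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate and compare the long-run means of a cell characteristic along the pure old-pole and new-pole lineages, from a single colony of $N$ cells. The characteristic is a bifurcating Markov chain on $[0,1]^d$ whose transition densities are positive, H\"older of order $s$, and otherwise unknown. Cells are missing according to an independent supercritical two-type Galton--Watson process. We obtain $\sqrt N$-consistent, asymptotically normal estimators and a Wald test for every $s>0$. When sisters are conditionally independent, we also find the exact local asymptotic minimax variance, except at $s=d/4,d/6,d/8,\dots$ It equals the classical information bound for $s>d/4$. It is constant between two consecutive exceptional values, and jumps up each time $s$ falls below one of them. For a complete colony, near a chain without heredity, it doubles at each jump.
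\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s:intro}

In the bifurcating autoregressive (BAR) model, which goes back to \citet{CS86}, a cell $u$ has an \emph{even} daughter $2u$ and an \emph{odd} daughter $2u+1$, whose characteristics are
\[
X_{2u+i}=a_i+b_iX_u+\text{noise},\qquad i\in\{0,1\}.
\]
In \emph{Escherichia coli} the two types are the new-pole and the old-pole daughter, and a difference between them is a sign of aging \citep{SMT05}. Along the lineage that always follows the daughter of type $i$, the mean characteristic tends to the fixed point $a_i/(1-b_i)$. These two equilibria measure the total effect of aging and of rejuvenation \citep{RPC11}. A Wald test of their equality, for a colony with missing cells, was given by \citet{SGM12}.

That test relies on linearity. A colony of $N$ cells contains only $O(\log N)$ members of each pure lineage, so the equilibria have to be extrapolated from the other cells. We ask how well this can be done when the inheritance mechanism is unknown. We replace the BAR equations by two positive transition densities on $[0,1]^d$ with H\"older smoothness $s$. We keep the missing data model of \citet{SGM12}, a supercritical two-type Galton--Watson (GW) process independent of the characteristics.

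We prove that both equilibria can be estimated at the rate $N^{-1/2}$, and their equality tested by a $\chi^2$ statistic, however small $s$ is. The cost of roughness appears in the variance. We define an explicit sequence $V_1<V_2<\cdots$, which grows geometrically and starts at the classical information bound $V_1$. If sisters are conditionally independent and $s\notin\{d/4,d/6,d/8,\dots\}$, then
\begin{equation}\label{main}
\text{the local asymptotic minimax variance is } V_k,\qquad k=\max\big(1,[d/(2s)]\big),
\end{equation}
where $[x]$ is the integer part of $x$. The reason is that a rough kernel can store information in digits of the characteristic that are too fine to be compared between cells. If $ks<d/2$, it can carry a signal of size $N^{-1/2}$ through $k$ divisions in this way. The statistician must then treat the chain as if it had order $k$, and can rely only on cells that end a run of $k$ daughters of the same type.

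\smallskip

Parametric asymmetry tests are studied in \citep{Guy07,DM10,SGM12,SGM14}. Nonparametric work on bifurcating chains includes estimators of transition densities \citep{BHO17} and a test that compares two regression functions \citep{BO17}, both at nonparametric rates. The closest problem elsewhere is off-policy evaluation, with the type of the daughter as the action. There, efficiency bounds analogous to $V_1$ are attained when the nuisance functions can be estimated fast enough \citep{KU22}; see \citet{SWCS21} for higher-order corrections. Weights that use the last $k$ actions appear in \citep{YCG21}. When the state is hidden, \citet{HW23} show that the minimax rate is slower than parametric.

It is known that information bounds may be unattainable \citep{RB90,MWB22}, and that a known randomization can preserve the parametric rate \citep{RR97}. The threshold $d/4$ is familiar from integral functionals and missing data, where the \emph{rate} deteriorates below it \citep{BR88,BM95,RTLV09}. We know of no earlier result giving an infinite sequence of exact minimax constants as in \eqref{main}.

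Our estimator combines the projection expansion of \citet{Zwa61} and \citet{Mor65} with multilinear bias correction on separate subsamples, in the spirit of \citet{RLTV08} and \citet{NR18}. Our lower bound starts from the random bumps of \citet{BM95} and \citet{RTLV09}. We arrange them in layers with random phases, so that a rotation symmetry hides the parameter in every interaction of fewer than $k$ divisions.

\smallskip

Section~\ref{s:notation} fixes the notation, and Section~\ref{s:model} defines the model and the variances $V_k$. Section~\ref{s:upper} gives the estimators and the test. Section~\ref{s:lower} proves the lower bound and \eqref{main}. Section~\ref{s:appli} works out an example.

\section{Notation}\label{s:notation}

The ancestor is cell $1$. A cell $v\ge2$ has type $v \bmod 2$, and its $j$-th ancestor is $v_j=[v/2^j]$, so that $v_0=v$. We write $\delta_v=1$ if $v$ is observed and $\delta_v=0$ otherwise. The ancestor is observed, and the descendants of a missing cell are missing. Let $\dG_r^*$ be the set of observed cells of generation $r$, and put
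\[
\dT_n^*=\bigcup_{r\le n}\dG_r^*,\qquad N=|\dT_n^*|.
\]
The event that no $\dG_r^*$ is empty is denoted by $\overline{\cE}$. Given an order $k\ge1$ and a generation $r>k$, set
\[
\dA_r^i=\{v\in\dG_r^*:\ v_0,\dots,v_{k-1}\text{ all have type }i\}.
\]

Let $S=[0,1]^d$, with Lebesgue measure $\lambda$. The norms $\|\cdot\|_p$ and the product $\langle\cdot,\cdot\rangle$ refer to $\lambda$, and $\|\cdot\|_{1\to\infty}$ is the operator norm from $L^1$ to bounded functions. We identify a measure with its density. Kernels act on functions from the left and on measures from the right. The space $C^s$ consists of the functions whose derivatives up to order $l=\lceil s\rceil-1$ are bounded, those of order $l$ being H\"older with exponent $s-l$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Equilibria of the two lineages}\label{s:model}

\subsection{Model and assumptions}

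The observed cells reproduce independently, with a law that depends only on their type. Let $p_{ij}$ be the probability that an observed cell of type $i$ has an observed daughter of type $j$.

The characteristics $X_v\in S$ form a bifurcating Markov chain. This means that, given the generations up to $r$, the pairs $(X_{2u},X_{2u+1})$ with $u$ in generation $r$ are independent, and each is drawn from a fixed kernel evaluated at $X_u$. Let $Q_0,Q_1$ be the two marginals of this kernel. The law of $X_1$ is arbitrary.
\begin{description}
\item[(AO)] The entries of $\mathbf P=(p_{ij})$ are positive, and its dominant eigenvalue satisfies $\pi>1$.
\item[(AI)] The families $(\delta_v)$ and $(X_v)$ are independent.
\item[(AS)] For some $s>0$ and $\kappa\in(0,1)$, each $Q_i$ has a density $q_i(x,y)\ge\kappa$ with $\|q_i\|_{C^s(S^2)}\le1/\kappa$.
\end{description}
The complete tree satisfies (\textbf{AO}). The next assumption is made only where it is stated.
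\begin{description}
\item[(AC)] The sisters $X_{2u}$ and $X_{2u+1}$ are independent given $X_u$.
\end{description}

All our results are conditional on the genealogy $(\delta_v)$, and hold for almost every genealogy in $\overline{\cE}$. From now on $\dE$ denotes this conditional expectation.

Let $(z^0,z^1)$ be the left eigenvector of $\mathbf P$ for $\pi$, with $z^0+z^1=1$. By the theorem of \citet{KS66}, the number of cells of type $i$ in $\dG_r^*$ is a.s.\ equivalent to $W\pi^rz^i$ on $\overline{\cE}$, where $W>0$. Hoeffding's inequality and the Borel--Cantelli lemma then give, for every fixed word $i_0\cdots i_t$,
\begin{equation}\label{words}
\big|\{v\in\dG_r^*:\ v_t,\dots,v_0\text{ have types }i_0,\dots,i_t\}\big|\sim W\pi^{r-t}z^{i_0}p_{i_0i_1}\cdots p_{i_{t-1}i_t}.
\end{equation}
In particular $N\asymp\pi^n$, and
\[
|\dA_r^i|/|\dG_r^*|\longrightarrow\tau_{i,k}:=z^i(p_{ii}/\pi)^{k-1}.
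\]

Since $q_i\ge\kappa$, the kernel $Q_i$ contracts total variation distances and oscillations by the factor $1-\kappa$. It therefore has a unique invariant density $\nu_i$. Fix a bounded measurable function $f$ on $S$ that is not a.e.\ constant. The \emph{equilibria} are
\[
\theta_i=\nu_if,\qquad i\in\{0,1\}.
\]
For $d=1$ and $f(x)=x$ they are the counterparts of the fixed points of the BAR model.

\subsection{A sequence of variances}

The numbers $\beta_{ij}=z^jp_{ji}/(\pi z^i)$ form a stochastic matrix. By contraction, there is a unique pair of probability densities such that
\begin{equation}\label{design}
m_i=\beta_{i0}\,m_0Q_0+\beta_{i1}\,m_1Q_1,\qquad i\in\{0,1\}.
\end{equation}
The density $m_i$ describes the mothers of the observed cells of type $i$. Both $\nu_i$ and $m_i$ take values in $[\kappa,1/\kappa]$ and have bounded $C^s$ norm. Set
\[
g_i=\sum_{t\ge0}(Q_i^tf-\theta_i),\qquad \Gamma_i=Q_i(g_i^2)-(Q_ig_i)^2,
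\]
and define
\begin{equation}\label{defV}
V_{i,k}=\frac1{z^i}\Big(\frac{\pi}{p_{ii}}\Big)^{k-1}\int_S\frac{\nu_i(x)^2}{m_i(x)}\,Q_i^{k-1}\Gamma_i(x)\,dx .
\end{equation}

Under (\textbf{AC}), $V_{i,1}$ is the classical information bound. Indeed, in a submodel $q_i(1+th)$ the derivative of $\theta_i$ is $\iint\nu_i(x)q_i(x,y)h(x,y)g_i(y)$, and the information per cell is $z^i\iint m_i(x)q_i(x,y)h(x,y)^2$. By the Cauchy--Schwarz inequality, the supremum over $h$ of the resulting Cram\'er--Rao bounds is $V_{i,1}$.

\begin{lemma}\label{lem:V}
Under \emph{(\textbf{AO})} and \emph{(\textbf{AS})}, one has $0<V_{i,1}<V_{i,2}<\cdots$, and $V_{i,k}\asymp(\pi/p_{ii})^k\to\infty$.
\end{lemma}

\begin{proof}
As $g_i-Q_ig_i=f-\theta_i$, the function $g_i$ is not a.e.\ constant. Hence $\Gamma_i\ge\kappa\operatorname{Var}_\lambda(g_i)>0$, and the integral in \eqref{defV} stays between two positive constants. Moreover $p_{ii}/\pi=\beta_{ii}<1$. Next, the Cauchy--Schwarz inequality and \eqref{design} give, pointwise,
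\[
\nu_i^2=(\nu_iQ_i)^2\le\big((\nu_i^2/m_i)Q_i\big)\,(m_iQ_i)<\big((\nu_i^2/m_i)Q_i\big)\,m_i/\beta_{ii}.
\]
Dividing by $m_i$ and integrating against $Q_i^{k-1}\Gamma_i$ yields $V_{i,k}<V_{i,k+1}$.
\end{proof}

Let $\bar m_r^i$ be the average, over $v\in\dA_r^i$, of the conditional density of $X_{v_k}$ given $X_{v_{k+1}}$. It also takes values in $[\kappa,1/\kappa]$ and has bounded $C^s$ norm.

\begin{lemma}\label{lem:LLN}
Under \emph{(\textbf{AO})}, \emph{(\textbf{AI})} and \emph{(\textbf{AS})}, as $r\to\infty$ one has $\dE\|\bar m_r^i-m_i\|_2^2\to0$ and
\[
\frac1{|\dA_r^i|}\sum_{v\in\dA_r^i}\phi(X_{v_k},\dots,X_{v_0})\longrightarrow\int\phi(x_0,\dots,x_k)\,m_i(x_0)\prod_{j=1}^kq_i(x_{j-1},x_j)\,dx_0\cdots dx_k
\]
in $L^2$. Both convergences are uniform over $|\phi|\le1$ and over the chains with given $s$ and $\kappa$.
\end{lemma}

\begin{proof}
Fix $t$, and let $j_0,\dots,j_t$ be the types of $v_k,\dots,v_{k+t}$. The density of $X_{v_k}$ is uniformly within $C(1-\kappa)^t$ of $m_{j_t}Q_{j_t}\cdots Q_{j_0}$. By \eqref{words}, the frequency of this word in $\dA_r^i$ tends to $\beta_{ij_0}\beta_{j_0j_1}\cdots\beta_{j_{t-1}j_t}$. Iterating \eqref{design} and letting $t\to\infty$, we get $\|\dE\bar m_r^i-m_i\|_\infty\to0$. This identifies the limits of the means.

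Now consider bounded functions of $(X_{v_{k+1}},\dots,X_v)$ and of $(X_{v'_{k+1}},\dots,X_{v'})$, where $v_{k+t+1}\ne v'_{k+t+1}$. They are independent given generation $r-k-t-1$, and their conditional means are constant up to $C(1-\kappa)^t$. So their covariance is $O((1-\kappa)^t)$. For each $v$, this covers all but at most $2^{k+t+1}$ cells $v'$. Hence the variances of the averages tend to zero.
\end{proof}

\section{Asymmetry in the equilibria}\label{s:upper}

\subsection{Estimators}

Fix the type $i$ and the order $k$, and drop $i$ from the notation. Set
\[
\omega=e^{\sqrt n},\qquad L=n^3,\qquad J=kL(L+1),\qquad K=\big\lceil(N/\omega^6)^{1/d}\big\rceil^d .
\]
Note that $\omega$ grows faster than any power of $n$ and slower than any power of $N$. Cut $S$ into $K$ equal cubes. Let $\cV$ be the space of functions that are polynomials of degree at most $d$ on each cube. Let $e(x,y)$ be the kernel of the orthogonal projection $\Pi_0$ of $L^2(\lambda)$ onto $\cV$.

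Fix a generation $r$ with $n-\log n<r\le n$. For large $n$ we have $|\dA_r|\ge cN/n$, because $\pi\le2$. Give the cells of generation $r-k-1$ independent uniform labels in $\mathbb Z/J\mathbb Z$, and give each $v\in\dA_r$ the label of $v_{k+1}$. For a label $a$, define the following operators, which take values in $\cV$:
\begin{align*}
\wh C_j^a\phi&=\frac J{|\dA_r|}\sum_{v\in\dA_r\text{ with label }a}\phi(X_{v_{k-j}})\,e(X_{v_k},\cdot),&&0\le j\le k,\\
\wh T_j^a&=\frac1n\sum_{l=0}^L\Big(I-\frac1n\wh C_0^{a+1}\Big)\cdots\Big(I-\frac1n\wh C_0^{a+l}\Big)\wh C_j^a,&&1\le j\le k,\\
\wh M^a&=\sum_{l=1}^k(-1)^{l-1}\sum_{\substack{j_1,\dots,j_l\ge1\\ j_1+\dots+j_l\le k}}\wh T_{j_1}^a\wh T_{j_2}^{a+(L+1)}\cdots\wh T_{j_l}^{a+(l-1)(L+1)}.
\end{align*}
The operator $\wh T_j^a$ is a least-squares estimate of $Q^j$, in which a geometric series replaces the inverse Gram matrix. The alternating sum $\wh M^a$ corrects $\wh T_1^a$ for the memory created by projecting onto $\cV$. Put
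\[
F^a=\lambda\,\wh M^a\wh M^{a+k(L+1)}\cdots\wh M^{a+(L-1)k(L+1)}f .
\]
The shifts ensure that no label occurs twice in a monomial of $F^a$. Let $\wt\theta_r$ be the point of $[-n,n]$ closest to $J^{-1}\sum_aF^a$. Our estimator is
\[
\wh\theta_{i,k}=\frac1{|\dA|}\sum_{n-\log n<r\le n}|\dA_r|\,\wt\theta_r,\qquad\text{where }\dA=\bigcup_{n-\log n<r\le n}\dA_r .
\]
We set it to zero when it is undefined. It depends on $k$, but not otherwise on $s$ or $\kappa$.

\begin{theorem}\label{th:upper}
Assume \emph{(\textbf{AO})}, \emph{(\textbf{AI})} and \emph{(\textbf{AS})}, and let $k\ge1$ satisfy $(k+1)s>d/2$. Then $\sqrt N(\wh\theta_{i,k}-\theta_i)$ converges in law to $\cN(0,V_{i,k})$. Moreover
\[
N\,\dE(\wh\theta_{i,k}-\theta_i)^2-V_{i,k}\longrightarrow0,
\]
uniformly over the chains with given $s$ and $\kappa$. If $k\ge2$ or if \emph{(\textbf{AC})} holds, the convergence in law is joint in $i=0,1$, with independent limits, and $N\,\dE(\wh\theta_{0,k}-\theta_0)(\wh\theta_{1,k}-\theta_1)\to0$ uniformly.
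\end{theorem}

\begin{proof}
We may assume $s\le d$. Put $\veps=K^{-s/d}$, and for $v\in\dA$ define
\[
\xi_v=\frac{\nu}{m}(X_{v_k})\,\big(g(X_v)-Qg(X_{v_1})\big).
\]
We first show that, uniformly in $r$ and in the chain,
\begin{equation}\label{linear}
\dE\Big(\wt\theta_r-\theta-\frac1{|\dA_r|}\sum_{v\in\dA_r}\xi_v\Big)^2=o(1/|\dA_r|).
\end{equation}
In Steps 1 to 3 we condition on the $\sigma$-field $\cG$ generated by the labels and by the characteristics up to generation $r-k-1$. Then $\bar m=\bar m_r$ is fixed, and operators $\wh C_j^a$ with different labels are independent.

\smallskip\noindent\emph{Step 1: the bias.}
Let $C_j\phi=\Pi_0(\bar m\,Q^j\phi)$, and let $G$ be the restriction of $C_0$ to $\cV$. The operator $G$ is symmetric, has spectrum in $[\kappa,1/\kappa]$, and acts separately on each cube. The operator $\Pi=G^{-1}C_0$ is the orthogonal projection of $L^2(\bar m)$ onto $\cV$. All norms are equivalent on polynomials of bounded degree. Hence, for large $n$, the operators $\Pi_0$, $\Pi$, $G^{-1}$ and the powers of $I-G/n$ are uniformly bounded for every $L^p$ norm, and $(I-G/n)^L$ has norm $O(e^{-\kappa n^2})$.

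Write $\Pi^\perp=I-\Pi$. Taylor's formula gives $\|\Pi^\perp\phi\|_\infty\le C\veps\|\phi\|_{C^s}$. Apply this to $q(\cdot,y)$ and, using that $\Pi$ is self-adjoint in $L^2(\bar m)$, to $q(x,\cdot)/\bar m$. We obtain
\begin{equation}\label{twosided}
\|\Pi^\perp Q\|_{1\to\infty}+\|Q\Pi^\perp\|_{1\to\infty}\le C\veps .
\end{equation}
Let $T_j=G^{-1}C_j=\Pi Q^j$. Expanding each $\Pi^\perp$ shows that
\[
M:=\sum_{j=0}^{k-1}\Pi Q(\Pi^\perp Q)^j=\sum_{l=1}^k(-1)^{l-1}\sum_{j_1+\dots+j_l\le k}T_{j_1}\cdots T_{j_l}.
\]
Since $L\veps\to0$, the bound \eqref{twosided} and a telescoping sum give
\begin{equation}\label{close}
\|T_j-Q^j\|_{1\to\infty}\le C\veps,\qquad \|M^t-Q^t\|_{1\to\infty}\le Ct\veps\quad(1\le t\le L).
\end{equation}
As $M1=1$, it follows that $M$ contracts oscillations by the factor $1-\kappa/2$ for large $n$.

For bounded $\phi$, put $\phi_j=(\Pi^\perp Q)^j\phi$. The invariance of $\nu$ gives $\nu\phi_j=\nu\Pi Q\phi_j+\nu\phi_{j+1}$. Summing over $j<k$ and using both halves of \eqref{twosided}, we get
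\[
|\nu\phi-\nu M\phi|=|\nu\phi_k|=|\nu Q\Pi^\perp\phi_k|\le C\veps^{k+1}\|\phi\|_\infty .
\]
We apply this to $\phi=M^tf$ for $t<L$. Since $M^Lf$ has oscillation $O(e^{-cL})$ and $(k+1)s>d/2$,
\begin{equation}\label{bias}
\lambda M^Lf-\theta=O(L\veps^{k+1}+e^{-cL})=o(N^{-1/2}).
\end{equation}

Let $\Phi(C_0,\dots,C_k)$ be the value of $F^a$ when every $\wh C_j^b$ is replaced by $C_j$. It differs from $\lambda M^Lf$ only in that $G^{-1}$ is replaced by $G^{-1}(I-(I-G/n)^{L+1})$. This changes the value by $O(e^{-cn^2})$. The same holds for the derivative in any direction of norm $O(K)$ on bounded functions. The first $L$ powers of the modified operator $M$ remain bounded.

\smallskip\noindent\emph{Step 2: the nonlinear terms.}
We have $\dE[\wh C_j^a\phi\,|\,\cG]=\Pi_0(\bar m^aQ^j\phi)$. Here $\bar m^a$ is $J/|\dA_r|$ times the sum of the conditional densities of the $X_{v_k}$ for which $v$ has label $a$. Its mean over the labelling is $\bar m$. Set $\eta=\omega/\sqrt N$. Apply Hoeffding's inequality on a grid of $N^C$ points, and use H\"older continuity between them. This shows that the $\cG$-measurable event
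\[
\max_a\|\bar m^a-\bar m\|_\infty\le\eta
\]
fails with probability $o(N^{-2})$. We work on this event.

Given $\cG$, each $X_{v_{k-j}}$ has a density bounded by $1/\kappa$. The summands of $\wh C_j^a$ are independent, except for pairs that share $v_{k+1}$. Also $\|e(x,\cdot)\|_2^2\le CK$ and $J^2/|\dA_r|\le\eta^2$ for large $n$. Bounding the squared mean and the variance separately, we see that $D=\wh C_j^a-C_j$ satisfies
\begin{equation}\label{twobounds}
\dE\big[\langle\chi,D\phi\rangle^2\,\big|\,\cG\big]\le C\eta^2\|\chi\|_\infty^2\|\phi\|_2^2,\qquad
\dE\big[\|D\phi\|_2^2\,\big|\,\cG\big]\le CK\eta^2\|\phi\|_2^2,
\end{equation}
for all $\chi\in\cV$ and all bounded $\phi$.

Substitute $\wh C=C+D$ in $F^a$ and expand. Each of the $L$ blocks $\wh M$ is a sum of $O(L^k)$ monomials, each of length $O(L)$. We sum back together the blocks that contain no factor $D$. The part of degree $l$ in the $D$'s is then a sum of at most $(CL^{k+2})^l$ terms
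\[
\pm\lambda R_0D_1R_1\cdots D_lR_lf ,
\]
where $D_1,\dots,D_l$ have distinct labels. Each $R_j$ is the product of a power of the modified $M$ and of at most two pieces of monomials. Each piece contains at most $k$ operators among $C_1,\dots,C_k$ and at most $k$ powers of $I-G/n$. So the $R_j$ are bounded by a constant in $L^1$ and in $L^2$. In particular $\lambda R_0=\langle\chi,\cdot\rangle$ on $\cV$, for some $\chi\in\cV$ with $\|\chi\|_\infty\le C$.

By independence we may apply the first bound of \eqref{twobounds} to $D_1$, and then the second to $D_2,\dots,D_l$ in turn. The term has conditional $L^2$ norm at most $C^l\eta(\sqrt K\eta)^{l-1}$. Since $\sqrt K\eta\asymp\omega^{-2}$, the sum of all terms of degree $l\ge2$ has conditional $L^2$ norm
\begin{equation}\label{higher}
O(n^C\omega^{-1}N^{-1/2})=o(N^{-1/2}).
\end{equation}

\smallskip\noindent\emph{Step 3: the linear term.}
In the average over $a$, every label takes every position once. The part of degree one of $J^{-1}\sum_aF^a$ is therefore
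\[
\frac1{|\dA_r|}\sum_{v\in\dA_r}\big(\ell_v-\dE[\ell_v\,|\,\cG]\big).
\]
Here, writing $x_j=X_{v_{k-j}}$, the number $\ell_v$ is the derivative of $\Phi$ in the direction $\dot C_j\phi=\phi(x_j)e(x_0,\cdot)$, $0\le j\le k$. By Step 1 we may differentiate $\lambda M^Lf$ instead. The derivative of $T_j$ is
\[
\dot T_j\phi=\big(\phi(x_j)-T_j\phi(x_0)\big)\,G^{-1}e(x_0,\cdot).
\]
If a linear form on $\cV$ is written as $\phi\mapsto\int\chi\phi\,\bar m$ with $\chi\in\cV$, its value at $G^{-1}e(x_0,\cdot)$ is $\chi(x_0)$. For the form $\lambda Q^p$ we have $\chi=\Pi(\lambda Q^p/\bar m)=\lambda Q^p/\bar m+O(\veps)$. Changing the form by $O(L\veps)\|\phi\|_1$ changes $\chi$ by $O(L\veps)$ uniformly, because $\Pi$ is bounded in $L^1$.

Differentiate a factor $T_j$ in the $t$-th block $M$. Let $p$ and $p'$ be the sums of the indices before and after this factor in its monomial, and put $f_t=Q^{L-t}f$. By \eqref{close}, its contribution is, up to sign,
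\[
\frac{\lambda Q^{t-1+p}}{\bar m}(x_0)\,\big(Q^{p'}f_t(x_j)-Q^{j+p'}f_t(x_0)\big)+O(L\veps).
\]
We may replace $\lambda Q^{t-1+p}$ by $\nu$. Indeed, they differ by $O(e^{-cL})$ if $t>L/2$, and the bracket is $O(e^{-cL})$ otherwise. The main term then no longer depends on $p$.

Let $\sigma(p)$ be the sum of $(-1)^{\text{number of parts}}$ over the compositions of $p$. Its generating function is $\sum_{l\ge0}(-x/(1-x))^l=1-x$. The total sign attached to $(j,p')$ is
\[
\sigma(p')\sum_{p=0}^{k-j-p'}\sigma(p)=\sigma(p')\,\mathbf 1_{\{j+p'=k\}} .
\]
Only $(j,p')=(k,0)$ and, if $k\ge2$, $(j,p')=(k-1,1)$ remain. In both cases $k=1$ and $k\ge2$, the total is $(\nu/\bar m)(x_0)\,(f_t(x_k)-Qf_t(x_{k-1}))$. Summing over $t$ gives
\[
\ell_v=\frac\nu{\bar m}(x_0)\,\big(g(x_k)-Qg(x_{k-1})\big)+O(L^2\veps).
\]
Now $\dE[\xi_v\,|\,\cG]=0$. So the linear term differs from $|\dA_r|^{-1}\sum_v\xi_v$ by a centred variable whose conditional variance is at most
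\[
C\big(L^4\veps^2+\|\bar m-m\|_2^2\big)/|\dA_r| .
\]

Combine this with Lemma~\ref{lem:LLN}, \eqref{bias} and \eqref{higher}. Since $\theta+|\dA_r|^{-1}\sum_v\xi_v$ is bounded, truncation to $[-n,n]$ can only reduce the error for large $n$. The exceptional event of Step 2 contributes $o(n^2N^{-2})$. This proves \eqref{linear}.

\smallskip\noindent\emph{Step 4: conclusion.}
We have $\sum_r|\dA_r|^{1/2}=O(\sqrt N)$ and $|\dA|\sim\tau_{i,k}N$. So \eqref{linear} gives
\[
\wh\theta_{i,k}-\theta_i=\frac1{|\dA|}\sum_{v\in\dA}\xi_v+o(N^{-1/2})\quad\text{in }L^2 .
\]
Reveal the pairs of sisters in increasing order. The $\xi_v$ are then bounded martingale differences. By Lemma~\ref{lem:LLN}, the average of their conditional variances tends to $\tau_{i,k}V_{i,k}$. This gives the limit of the mean square, and the martingale central limit theorem gives the limit law.

If $k\ge2$, the cells used for $\theta_0$ and those used for $\theta_1$ have different mothers. Under (\textbf{AC}), sisters can be revealed one at a time. In both cases the two martingales never move at the same step, and the joint statements follow.
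\end{proof}

\subsection{Asymmetry test}

We test $\mathbf{H_0}$: $\theta_0=\theta_1$ against $\mathbf{H_1}$: $\theta_0\ne\theta_1$. Cut $S$ into cubes of side $1/n$. Let $N_i(B,B')$ be the number of observed cells $v$ of type $i$ with $X_{v_1}\in B$ and $X_v\in B'$, and set
\[
\wh q_i(x,y)=n^dN_i(B,B')/N_i(B,S)\qquad\text{for }x\in B,\ y\in B'.
\]
Let $\wh V_{i,k}$ be the value of \eqref{defV} computed from $\wh q_0$, $\wh q_1$ and the empirical version of $\mathbf P$, or $1$ if this is undefined. The test statistic is $Y_n^2$, where
\[
Y_n=\sqrt N\,\frac{\wh\theta_{0,k}-\wh\theta_{1,k}}{(\wh V_{0,k}+\wh V_{1,k})^{1/2}} .
\]

\begin{theorem}\label{th:test}
Assume \emph{(\textbf{AO})}, \emph{(\textbf{AI})}, \emph{(\textbf{AS})} and $(k+1)s>d/2$. Assume also that $k\ge2$ or that \emph{(\textbf{AC})} holds. Under $\mathbf{H_0}$, $Y_n^2$ converges in law to $\chi^2(1)$. Under $\mathbf{H_1}$, it tends to infinity in probability.
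\end{theorem}

\begin{proof}
By Azuma's inequality, the following bounds hold for all $B,B'$ with probability tending to one. First, $N_i(B,S)\ge cNn^{-d}$, because every mother other than the ancestor falls in $B$ with conditional probability at least $\kappa n^{-d}$. Second, $N_i(B,B')$ is within $N^{2/3}$ of the sum of $Q_i(X_{v_1},B')$ over the cells counted by $N_i(B,S)$. Since $q_i$ is uniformly continuous, $\|\wh q_i-q_i\|_\infty\to0$ in probability.

The empirical version of $\mathbf P$ converges by \eqref{words}. By contraction, $\nu_i$, $m_i$ and $g_i$ depend continuously on $(q_0,q_1,\mathbf P)$ for the uniform norm. Hence $\wh V_{i,k}\to V_{i,k}>0$ in probability. Theorem~\ref{th:upper} and Slutsky's lemma conclude the proof.
\end{proof}

\section{Optimal variance}\label{s:lower}

\subsection{Lower bound}

In this section (\textbf{AC}) holds and the law of $X_1$ is fixed, so a chain is described by $q=(q_0,q_1)$. Fix $(c_0,c_1)\ne(0,0)$ and put
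\[
\theta=c_0\theta_0+c_1\theta_1,\qquad V_k=c_0^2V_{0,k}+c_1^2V_{1,k}.
\]
This covers each equilibrium and their difference. The local minimax risk at $q$ is
\[
\cR_n(\rho)=\inf_{\wh\theta}\ \sup_{q':\ \max_i\|q_i'-q_i\|_{C^s}\le\rho}N\,\dE_{q'}\big(\wh\theta-\theta(q')\big)^2 .
\]
The supremum is over pairs of transition densities. The infimum is over all estimators, possibly randomized, based on the genealogy and on $(X_v)_{v\in\dT_n^*}$.

\begin{theorem}\label{th:lower}
Assume \emph{(\textbf{AO})}, \emph{(\textbf{AI})}, \emph{(\textbf{AS})} and \emph{(\textbf{AC})}. If $k=1$ or $ks<d/2$, then $\liminf_n\cR_n(\rho)\ge V_k$ for every $\rho>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a family of priors.}
Fix $A>0$ and smooth functions $\wt g_0,\wt g_1$ on $S$. Fix also a smooth function $\psi_0$, compactly supported in the open unit cube, with $\int\psi_0=0$ and $\int\psi_0^2=2$. Put $\Lambda=\frac14\int\psi_0^4$. By smoothing a function with values $\pm\sqrt2$, we can make $\Lambda$ as close to $1$ as we wish. Implicit constants below may depend on these choices.

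Define $V'$ and $V''$ like $V_k$, with $\Gamma_i$ replaced respectively by
\[
Q_i(g_i\wt g_i)-(Q_ig_i)(Q_i\wt g_i)\qquad\text{and}\qquad Q_i(\wt g_i^2)-(Q_i\wt g_i)^2 .
\]
Both tend to $V_k$ as $\wt g_i\to g_i$ in $L^2$, so we may assume $V'>0$.

The letters $\veps$ and $K$ now take new values. Let $\veps=(A/\sqrt N)^{1/k}$, and cut $S$ into $K\asymp N^{1+\gamma}$ equal cubes, where $\gamma>0$. If $k\ge2$, we choose $\gamma$ so that $(1+\gamma)s/d<1/(2k)$. Let $\psi$ be the function made of a dilated copy of $\psi_0$, with unchanged height, in each cube. Let $y^*$ be the centre of the cube that contains $y$.

For each type $i$ and for $1\le j\le k$, set $h_j(x,y)=h_j^-(x)\,h_j^+(x,y)$, where
\[
h_j^-(x)=\begin{cases}\dfrac{c_i\,\nu_i(x)}{\tau_{i,k}\,m_i(x)}&\text{if }j=1,\\[2mm] \psi(x)&\text{if }j>1,\end{cases}
\qquad
h_j^+(x,y)=\begin{cases}\psi(y)\,\dfrac{q_i(x,y^*)}{q_i(x,y)}&\text{if }j<k,\\[2mm] \wt g_i(y)-Q_i\wt g_i(x)&\text{if }j=k.\end{cases}
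\]
To each type $i$, each cube and each $1\le j<k$ we attach an independent angle, uniform on the circle. We write $\alpha_j(x)$ for the angle of the cube of $x$, omitting $i$. For $|t|\le A/2$ we set $\alpha_0\equiv0$ and $\alpha_k\equiv\varphi:=\arccos(t/A)$. Define
\[
q_i^{t,\alpha}(x,y)=q_i(x,y)\Big(1+\veps\sum_{j=1}^kH_j(x,y)\Big),\qquad H_j(x,y)=h_j(x,y)\cos\big(\alpha_j(y)-\alpha_{j-1}(x)\big).
\]

For $j<k$, the function $q_i(x,\cdot)h_j^+(x,\cdot)$ has integral zero on every cube. For $j=k$ it has integral zero on $S$. Hence $q_i^{t,\alpha}$ is a transition density for large $n$. Wherever an angle or $y^*$ jumps, a factor $\psi$ vanishes on a neighbourhood of the jump. So $\|q_i^{t,\alpha}-q_i\|_{C^s}$ is $O(\veps K^{s/d})$ if $k\ge2$, and $O(\veps)$ if $k=1$. In both cases it tends to zero, uniformly in $t$ and $\alpha$.

We shall use two facts about the mean, over the angles, of a product $H_{j_1}(x_1,y_1)\cdots H_{j_l}(x_l,y_l)$.
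\begin{itemize}
\item[(a)] If some $j\in\{1,\dots,k\}$ is absent from $j_1,\dots,j_l$, the mean does not depend on $\varphi$. Indeed, adding the same constant to $\alpha_j,\dots,\alpha_k$ leaves the product unchanged, and preserves the law of the random angles.
\item[(b)] The mean of $\prod_{j=1}^kH_j(x_j,y_j)$ is zero unless $y_j$ and $x_{j+1}$ lie in the same cube for every $j<k$. In that case we call the $k$ pairs a \emph{chain}, and the mean is $\cos\varphi$ times the \emph{weight} $2^{1-k}\prod_jh_j(x_j,y_j)$. This follows by integrating the angles one at a time, since the mean of $\cos(\alpha-a)\cos(b-\alpha)$ is $\frac12\cos(b-a)$.
\end{itemize}

\smallskip\noindent\emph{Step 2: the equilibrium under the prior.}
We claim that, for a number $\vartheta_n$ not depending on $t$, and uniformly in $t$,
\begin{equation}\label{target}
\dE_\alpha\Big(\theta(q^{t,\alpha})-\vartheta_n-\frac{tV'}{\sqrt N}\Big)^2=o(1/N).
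\end{equation}
Fix $i$. Let $\Delta$ be the kernel with density $q_i\sum_jH_j$, and let $R=\sum_{l\ge0}(Q_i^l-1\otimes\nu_i)$. Then $Rf=g_i$, and $R-I$ has a bounded density. The perturbed invariant law satisfies $\nu'=\nu_i+\veps\nu'\Delta R$. Hence
\[
\theta_i(q^{t,\alpha})=\sum_{l=0}^k\veps^l\,\nu_i(\Delta R)^lf+O(\veps^{k+1}).
\]

By (a), the only terms whose mean depends on $\varphi$ have $l=k$ and contain each $H_j$ once. By (b), their mean is an integral over chains. For each $j<k$, the second argument of $H_j$ and the first argument of $H_{j+1}$ must thus lie in the same cube. These two variables are separated by at least one kernel with bounded density, unless $H_{j+1}$ comes right after $H_j$ and we take the part $I$ of the factor $R$ between them. So every term is $O(1/K)$, except the one with the natural order and with $I$ at each junction. Its mean is
\[
\cos\varphi\int\nu_i(x_0)\,2^{1-k}\prod_{j=1}^k(q_ih_j)(x_{j-1},x_j)\,g_i(x_k)\,dx_0\cdots dx_k .
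\]
Each of $x_1,\dots,x_{k-1}$ carries a factor $\psi^2/2$, which is periodic with mean $1$ and with period tending to zero. Also $q_i(x,y^*)/q_i(x,y)\to1$ uniformly. After multiplying by $c_i$ and summing over $i$, the integral therefore tends to $V'$. Since $\veps^k\cos\varphi=t/\sqrt N$, the mean of $\theta(q^{t,\alpha})$ is $\vartheta_n+tV'/\sqrt N+o(N^{-1/2})$.

It remains to bound the variance. Changing the angles of one cube $B$ changes the density by at most $C\veps(\mathbf 1_B(x)+\mathbf 1_B(y))$. For two kernels $Q'$ and $Q''$ one has $\nu'f-\nu''f=\nu'(Q'-Q'')g''$. So $\theta$ changes by $O(\veps/K)$. By the Efron--Stein inequality its variance is $O(\veps^2/K)=o(1/N)$. This proves \eqref{target}.

\smallskip\noindent\emph{Step 3: few cells share a cube.}
For each type $i$, form a multigraph whose vertices are the cubes. Each observed cell $v$ of type $i$ gives an edge, from the cube of $X_{v_1}$ to that of $X_v$.

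A \emph{run} is a maximal path of at least two observed cells, in which each cell after the first is the daughter of type $i$ of the previous one. For a given $i$, the runs are disjoint and have at most $n+1$ cells. Given the angles and the earlier cells, any cell other than the ancestor falls in a prescribed cube with probability at most $C/K$. This has two consequences.

First, a given run contains a cell that shares its cube with another observed cell with probability $O(nN/K)=O(nN^{-\gamma})$.

Second, suppose that a connected component contains more than $l$ runs. Then some $l+1$ runs are joined in a tree by $l$ pairs of cells, each pair sharing a cube. There are at most $C_lN^{l+1}n^{2l}$ such configurations. The pairs form a forest on the cells, so each configuration has probability at most $(C/K)^l$. Taking $l$ large but fixed, we see that with probability $1-O(N^{-4})$ all components of both multigraphs have $O(n)$ edges.

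\smallskip\noindent\emph{Step 4: the Fisher information.}
Let $I_n(t)$ be the Fisher information of the data about $t$, when the angles are integrated out. We claim that, uniformly in $t$,
\begin{equation}\label{fisher}
I_n(t)\longrightarrow\Lambda^{k-1}V'' .
\end{equation}
Reveal the observed cells in increasing order. At each stage, the likelihood ratio with respect to $q$ is a product over the components $\mathcal C$ of the two current multigraphs. The factor of a component is
\[
\mathcal L_{\mathcal C}=\dE_\alpha\prod_{v\in\mathcal C}\Big(1+\veps\sum_{j=1}^kH_j(X_{v_1},X_v)\Big).
\]
Suppose that $\mathcal C$ has $O(n)$ edges, and expand in powers of $\veps$. The terms of degree $l$, and their derivatives in $\varphi$, add up to $O((Cn\veps)^l)$. In particular $\mathcal L_{\mathcal C}=1+O(n\veps)$. By (a), the terms of degree less than $k$ do not depend on $\varphi$. By (b), the part of degree $k$ that depends on $\varphi$ is $tN^{-1/2}\,\Xi_{\mathcal C}$. Here $\Xi_{\mathcal C}=O(n^k)$ is the total weight of the chains made of $k$ distinct edges of $\mathcal C$. As $d\varphi/dt$ is bounded for $|t|\le A/2$, we get
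\[
\partial_t\log\mathcal L_{\mathcal C}=N^{-1/2}\big(\Xi_{\mathcal C}+O(n^{k+1}\veps)\big).
\]

Revealing a cell $v$ adds one edge, which affects at most two components. So, when all components have $O(n)$ edges, the score increases by
\[
N^{-1/2}\big(\Xi_v+O(n^{k+1}\veps)\big),
\]
where $\Xi_v=O(n^k)$ is the total weight of the chains that use the new edge. In all cases the score is $O(N)$, since it is a posterior mean of the score given the angles. The increments of the score are martingale differences, so $I_n(t)$ is the sum of their second moments. By Step 3, the event that some component is large contributes $O(N^3N^{-4})$ to this sum.

Let $v$ have type $i$, and suppose that no cell of its run shares a cube with another observed cell. The only possible new chain is then the genealogical one, from $v_k$ to $v$. So $\Xi_v=0$ unless $v_0,\dots,v_{k-1}$ all have type $i$. In that case
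\[
\Xi_v=\frac{c_i}{\tau_{i,k}}\,\frac{\nu_i}{m_i}(X_{v_k})\,\prod_{j=1}^{k-1}\frac{\psi(X_{v_j})^2}2\ \big(\wt g_i(X_v)-Q_i\wt g_i(X_{v_1})\big)+o(1).
\]
By Step 3, using this description for every $v$ changes $I_n(t)$ by $O(n^{2k+1}N^{-\gamma})$.

The law of $(X_{v_k},\dots,X_v)$ is within $O(n\veps)$, in total variation, of its law under $q$. We can therefore compute the average of $\dE\,\Xi_v^2$ by Lemma~\ref{lem:LLN}. The periodic factors $\psi^4/4$ each have mean $\Lambda$, and the number of contributing cells of type $i$ is equivalent to $\tau_{i,k}N$. This gives \eqref{fisher}.

\smallskip\noindent\emph{Step 5: conclusion.}
Take a smooth density on $[-1/2,1/2]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Dilate it by $A$ to obtain a prior for $t$. The likelihood is positive and smooth in $t$. The van Trees inequality \citep{GL95} then states that every estimator $\wh t$ satisfies
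\[
\dE(\wh t-t)^2\ge\big(\dE I_n(t)+I_0/A^2\big)^{-1},
\]
where the expectations include the prior.

Given an estimator $\wh\theta$, apply this to $\wh t=\sqrt N(\wh\theta-\vartheta_n)/V'$. For large $n$, all the $q^{t,\alpha}$ lie within $\rho$ of $q$, so the maximal risk is at least the Bayes risk. By \eqref{target}, \eqref{fisher} and the triangle inequality in $L^2$,
\[
\liminf_n\cR_n(\rho)\ge\frac{(V')^2}{\Lambda^{k-1}V''+I_0/A^2}.
\]
It remains to let $A\to\infty$, $\Lambda\to1$ and $\wt g_i\to g_i$.
\end{proof}

\subsection{The staircase}

\begin{theorem}\label{th:main}
Assume \emph{(\textbf{AO})}, \emph{(\textbf{AI})}, \emph{(\textbf{AS})} and \emph{(\textbf{AC})}, and let $k=\max(1,[d/(2s)])$. If $s\notin\{d/4,d/6,d/8,\dots\}$, then
\[
\lim_{\rho\to0}\,\liminf_{n\to\infty}\cR_n(\rho)=\lim_{\rho\to0}\,\limsup_{n\to\infty}\cR_n(\rho)=V_k ,
\]
and the estimator $c_0\wh\theta_{0,k}+c_1\wh\theta_{1,k}$ attains this value. If $s=d/(2k)$ with $k\ge2$, both limits lie in $[V_{k-1},V_k]$.
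\end{theorem}

\begin{proof}
We always have $(k+1)s>d/2$. For small $\rho$, all the chains in the neighbourhood satisfy (\textbf{AS}) with $\kappa/2$, and $V_k$ is continuous in $q$. The upper bound thus follows from the uniformity in Theorem~\ref{th:upper}. Outside the exceptional set, either $k=1$ or $ks<d/2$, so Theorem~\ref{th:lower} applies. At an exceptional value, it applies with $k-1$.
\end{proof}

Some smoothness is necessary for the parametric rate.

\begin{corollary}
Assume \emph{(\textbf{AO})}, \emph{(\textbf{AI})}, \emph{(\textbf{AS})} and \emph{(\textbf{AC})}. If the $C^s$ norm in the definition of $\cR_n(\rho)$ is replaced by the uniform norm, then $\cR_n(\rho)\to\infty$ for every $\rho>0$.
\end{corollary}

\begin{proof}
For every $k$, the uniform neighbourhood contains a $C^{s'}$ neighbourhood of $q$ with $s'<\min(s,d/(2k))$. Apply Theorem~\ref{th:lower} and Lemma~\ref{lem:V}.
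\end{proof}

\section{Application to a colony without heredity}\label{s:appli}

Suppose that the characteristics are independent, with a common smooth positive density $\nu$, and let $\sigma_f^2=\operatorname{Var}_\nu(f)$. Then $\nu_i=m_i=\nu$ and $g_i=f-\theta_i$, so that $V_{i,k}=\sigma_f^2/\tau_{i,k}$. This is the asymptotic variance of a plain average over the cells that end a run of $k$ daughters of type $i$. Each step of the staircase multiplies it by $\pi/p_{ii}$.

For a complete colony $\tau_{i,k}=2^{-k}$. Table~\ref{t:stairs} lists the first values for a scalar characteristic. The steps also occur with Lipschitz densities when several characteristics are recorded. For $s=1$, the optimal variance is $2\sigma_f^2$ if $d\le3$, $4\sigma_f^2$ if $d=5$, and $8\sigma_f^2$ if $d=7$.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Smoothness & $s>1/4$ & $1/6<s<1/4$ & $1/8<s<1/6$ & $1/10<s<1/8$\\ \hline
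Order $k$ & 1 & 2 & 3 & 4\\
Information bound & $2\sigma_f^2$ & $2\sigma_f^2$ & $2\sigma_f^2$ & $2\sigma_f^2$\\
Minimax variance & $2\sigma_f^2$ & $4\sigma_f^2$ & $8\sigma_f^2$ & $16\sigma_f^2$\\ \hline
\end{tabular}
\caption{Local asymptotic minimax variance of the old-pole equilibrium, for $d=1$ and a complete colony, at a chain without heredity.}
\label{t:stairs}
\end{table}

These statements are asymptotic. The tuning of our estimator was chosen to keep the proof short, and is not meant for colonies of eight or nine generations. We have not determined the exact constant at the thresholds themselves. We have not determined it for dependent sisters either, although Theorem~\ref{th:upper} applies to them, and so does Theorem~\ref{th:test} with $k\ge2$.

\end{document}
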